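# A Dimension Threshold for Deterministic and Unique Equilibria in Weakly Coupled Partially Observed Mean-Field Entry Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Nash theorem of Saldi, Başar, and Raginsky for discounted partially observed mean-field games assumes a deterministic equilibrium, and their uniqueness theorem assumes monotonicity. In finite fully observed games, generic costs and weak coupling through the costs make both hypotheses unnecessary. We show that this is false under partial observation. We study finite entry games in which each agent tracks an exogenous hidden Markov chain whose filter converges in law exponentially fast.

Suppose first that the limit law has dimension below one, in a covering sense. At coupling strength $\kappa$, the equilibrium is then unique and deterministic outside a set of entry fees of measure $O(|\kappa|\log(1/|\kappa|))$. Suppose instead that its lower Hausdorff dimension exceeds one. Then, on all but a vanishing part of a fixed set of costs of positive measure, arbitrarily weak congestion leaves no deterministic equilibrium, and no common observation-only policy is asymptotically Nash. Under an additional spacing condition, arbitrarily weak attraction likewise creates a continuum of equilibria. Both regimes contain open sets of three-state hidden Markov models.

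We also construct an open set of two-state models with controlled dynamics in which, at every small congestion level, nonexistence of deterministic equilibria is topologically generic.

*Key words:* Mean-field games, partial observation, approximate Nash equilibrium, Blackwell measure.

## 1. Introduction

This paper is about discrete-time mean-field games in which each agent sees only noisy measurements of its own state and minimizes an infinite-horizon discounted cost. Saldi et al. [13] proved that such games have equilibria under mild conditions. They obtained two further results under stronger hypotheses. The equilibrium policy is approximately Nash for large populations if, among other things, it is *deterministic* [13, Assumption 5.1(b) and Theorem 5.2]. The equilibrium is unique if, among other things, the cost is *monotone* in the mean-field term [13, Assumption 5.2 and Theorem 5.1]. We ask whether these two hypotheses can be dropped when the interaction is weak and the costs are generic.

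Weak coupling and monotonicity have been the standard routes to uniqueness since Huang et al. [8] and Lasry and Lions [10]. Anahtarcı et al. [1] give a discrete-time contraction argument. For finite fully observed games coupled through the costs, our question has a positive answer (Remark 3.1), and the known negative results lie outside this regime. Cui and Koeppl [6] show that the usual fixed-point map of a finite game is either constant or not a contraction, and they give a game with no deterministic equilibrium. That game rests on an exact tie between two actions. For generic costs and weak coupling the map is constant. The lower bounds of Yardim et al. [17] on the approximation error use strong coupling in the dynamics.

Later work on partial observation includes Saldi et al. [14], Yongacoglu et al. [18], and Zhang et al. [19]. We know of no earlier result on the question above in that setting.

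We show that the answer is negative, and we locate the transition within a class of finite *entry games*. Each agent tracks its own exogenous hidden Markov chain and decides at every date whether to enter a market. Entry costs a fee $\theta$ plus $\kappa$ times the fraction of entrants. We assume that the law of an agent's belief converges exponentially fast to a limit $\nu$, as it does when the transition matrix is positive.

If $\nu$ has dimension below one in a covering sense, weak coupling gives a unique deterministic equilibrium for all but a small set of fees. If $\nu$ has lower Hausdorff dimension above one, it fails on asymptotically all of a set of costs of positive measure that does not depend on $\kappa$. For $\kappa>0$ there is then no deterministic equilibrium. For $\kappa<0$, under a spacing condition, there is a continuum of equilibria. The latter may be compared with the generic finiteness of stationary Markov equilibria in finite fully observed stochastic games (Haller and Lagunoff [7]).

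The mechanism is as follows. At each date the belief takes finitely many values. Each value produces a *window* of fees for which the agents holding that belief are exactly indifferent in some equilibrium. The windows of one date have total length $|\kappa|$. The dimension of $\nu$ decides whether the windows of infinitely many dates stay in a small set or spread out. Both partial observation and the infinite horizon are therefore needed.

The measure $\nu$ goes back to Blackwell [5]. Its dimension and absolute continuity are studied by Bárány et al. [3] and Bárány and Kolossváry [2]. We use the projection argument of Marstrand [11] and Kaufman [9], in the form given by Mattila [12]. The role of the distance between reachable beliefs and a decision boundary appears in Sondik [15]. Our device for penalizing forgotten randomization is in the spirit of Wichardt [16].

Sections 2 and 3 describe the games and state the main results, and Section 4 proves the dimension threshold. Section 5 shows that in entry games a deterministic equilibrium is necessary for the conclusion of [13, Theorem 5.2], which concerns a common observation-only policy. Section 6 solves an example explicitly. The Appendix contains the remaining proofs, including that of a topological nonexistence result for controlled dynamics.

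**Notation.** $\mathcal P(\mathsf E)$ is the set of probability measures on $\mathsf E$, and $\mathrm{Leb}$ is Lebesgue measure. We write $\|\cdot\|$ for the maximum norm and $B(z,\delta)$ for its closed balls. The constant $C$ may change from line to line.

## 2. Finite Player Game

We use the model of [13] with finite state, action, and observation spaces $\mathsf X,\mathsf A,\mathsf Y$, and with the mean-field term entering only the cost. Independently across the $N$ agents,
$$x_i(0)\sim\mu_0,\qquad y_i(t)\sim r(\cdot|x_i(t)),\qquad x_i(t+1)\sim p(\cdot|x_i(t),a_i(t)).$$
A *policy* draws the action at date $t$ from a distribution that depends on the agent's own observations up to $t$ and its own earlier actions. Let $\Pi$ be the set of policies, and let $\tilde\Pi$ consist of those that use only the observations. A deterministic policy can be regarded as a member of $\tilde\Pi$, because its earlier actions can be recomputed.

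Let $e_t^{(N)}$ be the empirical distribution of the states and let $\beta\in(0,1)$. The cost of Agent $i$ is
$$J_i^{(N)}(\pi^1,\dots,\pi^N)=E\Big[\sum_{t\ge0}\beta^t c\big(x_i(t),a_i(t),e_t^{(N)}\big)\Big].$$

**Definition 2.1.** The *Nash gap* of $\pi\in\Pi$ is
$$G_N(\pi)=J_1^{(N)}(\pi,\dots,\pi)-\inf_{\pi'\in\tilde\Pi}J_1^{(N)}(\pi',\pi,\dots,\pi).$$

For $\pi\in\tilde\Pi$, the profile $(\pi,\dots,\pi)$ is $\varepsilon$-Nash in the sense of [13, Definition 2.2] exactly when $G_N(\pi)\le\varepsilon$.

A *signal* $(\rho,P,R)$ is a Markov chain $s(t)$ on a finite set $\mathsf S$, with initial law $\rho$ and transition matrix $P$, observed through $y(t)\sim R(\cdot|s(t))$.

**Definition 2.2.** Fix a signal, a reward vector $g\in\mathbb R^{\mathsf S}$, a fee $\theta\in\mathbb R$, and a coupling strength $\kappa\in\mathbb R$. The *entry game* has states $x=(s,b)\in\mathsf S\times\{0,1\}$ and actions $a=(u,v)\in\{0,1\}^2$. The pair $(s(t),y(t))$ follows the signal regardless of the actions, while $b(0)=0$ and $b(t+1)=u(t)$. The cost is
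$$c(x,a,\mu)=u\,(\theta-g(s))+\beta^{-1}\big[\kappa\, b\,\mu(\mathsf S\times\{1\})+1_{\{v\ne b\}}\big].$$

Here $u$ is the decision to enter, and $b$ records it so that congestion can be charged one date later. The component $v$ is a report of the previous decision. It is costless to an agent who remembers its actions, and it matters only in Section 5.

After a constant is added to $c$, every entry game satisfies Assumption 3.1 and Assumption 5.1(a),(c) of [13]. Since the spaces are finite, Assumption 5.1(b) of [13] says only that the equilibrium policy is deterministic. The monotonicity condition of [13] holds exactly when $\kappa\ge0$.

## 3. Mean-field equilibria under weak coupling

For a flow $\boldsymbol\mu=(\mu_t)_{t\ge0}$ in $\mathcal P(\mathsf X)$, put $J_{\boldsymbol\mu}(\pi)=E^\pi[\sum_t\beta^tc(x(t),a(t),\mu_t)]$.

**Definition 3.1.** A pair $(\pi,\boldsymbol\mu)$ is a *mean-field equilibrium* if $\pi$ minimizes $J_{\boldsymbol\mu}$ over $\Pi$ and $x(t)\sim\mu_t$ under $\pi$ for all $t$. It is *deterministic* if $\pi$ is. A game is *regular* if it has a deterministic equilibrium and every equilibrium policy agrees with that one almost surely.

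**Remark 3.1.** Suppose that the state is observed and that $c=c_0(x,a)+\kappa c_1(x,a,\mu)$ with $|c_1|\le1$. For $c_0$ outside finitely many hyperplanes, the uncoupled problem has a unique optimal action in each state, with a margin $\Delta>0$ in the Bellman equation. Against any flow, the coupling changes each action value by at most $|\kappa|/(1-\beta)$. Hence the game is regular whenever $|\kappa|<(1-\beta)\Delta/2$. ∎

For a signal, let $z(t)\in\mathcal P(\mathsf S)$ be the conditional law of $s(t)$ given $y(0),\dots,y(t)$. Its law $\nu_t$ has finite support.

**Assumption 3.1.** The measures $\nu_t$ converge exponentially fast in the Prokhorov metric to a measure $\nu$.

**Remark 3.2.** This holds whenever $P$ has positive entries. The signal can then be coupled with its stationary version so that the two agree on $[t/2,t]$ outside an event of exponentially small probability. By Birkhoff's contraction theorem [4], two filters that process the same last $t/2$ observations are exponentially close. Thus $\nu$ is the law of the stationary filter. ∎

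We consider three conditions on the signal.

- **(D1)** There are $\alpha<1$ and $\gamma>0$ such that, for every small $\delta$, some union of at most $\delta^{-\alpha}$ balls of radius $\delta$ has $\nu$-measure at least $1-\delta^\gamma$.
- **(D2)** For $\nu$-almost every $z$, $\ \liminf_{\delta\to0}\log\nu(B(z,\delta))/\log\delta>1$.
- **(D3)** There are $\alpha>1$ and $C$ such that $\nu_t(B(z,\delta)\setminus\{z\})\le C\delta^\alpha$ for all $t$, all atoms $z$ of $\nu_t$, and all $\delta>0$.

Condition (D1) holds, for instance, if the support of $\nu$ has upper box dimension below one. Condition (D2) holds if $\nu$ has lower Hausdorff dimension above one. Condition (D3) is the spacing condition. Our main result is the following.

**Theorem 3.1.** *Fix $\beta\in(0,1)$ and a signal satisfying Assumption 3.1.*

*(a) Under (D1), for each $g$ there is $C$ such that, for $0<|\kappa|\le1/2$,*
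$$\mathrm{Leb}\{\theta:\text{the entry game is not regular}\}\le C|\kappa|\log(1/|\kappa|).$$

*(b) Under (D2), there is a Borel set $\Omega\subset\mathbb R^{\mathsf S}\times\mathbb R$, depending only on the signal, whose section $\Omega_g$ has positive measure for almost every $g$, such that for every bounded Borel set $\Omega'\subset\Omega$,*
$$\lim_{\kappa\downarrow0}\mathrm{Leb}\{(g,\theta)\in\Omega':\text{the entry game has a deterministic equilibrium}\}=0.$$

*(c) Under (D2) and (D3), for the same sets $\Omega'$, the deterministic equilibria generate a continuum of distinct flows for all $(g,\theta)\in\Omega'$ outside a set whose measure tends to zero as $\kappa\uparrow0$.*

Both regimes are stable under perturbation of the signal.

**Proposition 3.1.** *Let $\mathsf S=\mathsf Y=\{1,2,3\}$ and $\lambda\in(0,1/2)$, $\lambda\neq1/3$. Let $\rho$ be uniform and*
$$P(s,s')=\lambda1_{\{s=s'\}}+\tfrac{1-\lambda}3,\qquad R(y|s)=\epsilon1_{\{y=s\}}+\tfrac{1-\epsilon}3 .$$
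*For every sufficiently small $\epsilon>0$, all signals in a neighborhood of $(\rho,P,R)$ satisfy Assumption 3.1. They satisfy (D1) if $\lambda<1/3$, and they satisfy (D2) and (D3) if $\lambda>1/3$.*

**Remark 3.3.** The uniqueness theorem of [13] also assumes a unique minimizer in the Bellman equation at every belief. With a binary decision, this cannot hold at a belief on the decision boundary. The equilibria constructed for part (c) have a unique minimizer at every belief that occurs with positive probability. ∎

In entry games the actions do not move the hidden chain. The next result shows that nonexistence of deterministic equilibria does not depend on this feature, at least in the topological sense.

**Theorem 3.2.** *Let $\mathsf X=\mathsf A=\{0,1\}$ and $\beta\in(0,1)$. There are a finite set $\mathsf Y$ and a nonempty open set $\mathcal U$ in the space of all data $(p,r,c_0,\mu_0)$ with the following property. For every $\kappa\in(0,1/4]$, the data for which the game with monotone cost $c_0(x,a)+\kappa\mu(\{x\})$ has a deterministic equilibrium form a relatively closed, nowhere dense subset of $\mathcal U$.*

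Theorem 3.1 is proved in Section 4. Proposition 3.1 and Theorem 3.2 are proved in Appendices B and C.

## 4. Proof of Theorem 3.1

The proof has three steps. We first describe the equilibria in terms of windows. We then bound the union of the windows under (D1). Finally, we show that the windows spread out when a projection of $\nu$ has a density.

Fix $g$ and $\kappa\ne0$. Let $\xi(t)=g\cdot z(t)$ be the expected reward. Let $\nu_t^g$ and $\nu^g$ be the images of $\nu_t$ and $\nu$ under $z\mapsto g\cdot z$, and put
$$F_t(\xi)=\nu_t^g((\xi,\infty)),\qquad F(\xi)=\nu^g((\xi,\infty)).$$
Write $m_t=\mu_{t+1}(\mathsf S\times\{1\})$. Since the signal is exogenous,
$$J_{\boldsymbol\mu}(\pi)=\sum_{t\ge0}\beta^tE\big[u(t)(\theta+\kappa m_t-\xi(t))\big]+\sum_{t\ge0}\beta^{t-1}\Pr\{v(t)\ne b(t)\}.\tag{4.1}$$

Call $q_t=\Pr\{u(t)=1\mid y(0),\dots,y(t)\}$ the *entry rule* at date $t$. Within $\Pi$, any sequence of entry rules can be combined with correct reports. Hence $\pi$ is an equilibrium policy if and only if its reports are almost surely correct and, for each $t$, with $m_t=E[q_t]$, almost surely
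$$q_t=1\ \text{ if }\xi(t)>\theta+\kappa m_t,\qquad q_t=0\ \text{ if }\xi(t)<\theta+\kappa m_t.\tag{4.2}$$
The dates therefore decouple. A number $m$ is the mean of a rule satisfying (4.2) if and only if
$$F_t(\theta+\kappa m)\le m\le F_t\big((\theta+\kappa m)-\big).\tag{4.3}$$
A solution is *strict* if $\theta+\kappa m$ is not an atom of $\nu_t^g$. A strict solution determines its rule, and that rule is deterministic.

The *window* of an atom $\xi$ of $\nu_t^g$ is the open interval
$$W_t(\xi)=\{\xi-\kappa m:\ F_t(\xi)<m<F_t(\xi-)\},$$
which has length $|\kappa|\nu_t^g(\{\xi\})$. Put
$$W_t=\bigcup_\xi W_t(\xi),\qquad W=\bigcup_tW_t,\qquad W_\infty=\bigcap_T\bigcup_{t\ge T}W_t.$$

**Lemma 4.1.** *Suppose that $\theta$ lies in exactly $n$ windows of date $t$ and is not an endpoint of any window of that date.*

*(i) If $n=0$, then (4.3) has exactly one solution, and it is strict.*

*(ii) If $\kappa>0$, the windows of date $t$ are disjoint. If also $n=1$, then (4.3) has exactly one solution, and it is not strict.*

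*(iii) If $\kappa<0$, then (4.3) has $n+1$ strict solutions and $n$ others.*

*Proof.* Traverse the staircase $\{(\xi,m):F_t(\xi)\le m\le F_t(\xi-)\}$ from $(-\infty,1)$ to $(\infty,0)$. Solutions of (4.3) correspond to the points where the continuous function $\xi-\kappa m$ equals $\theta$. None of these points is a corner, and the strict solutions are those on horizontal pieces.

The function runs from $-\infty$ to $\infty$ and strictly increases on horizontal pieces. On the vertical piece at an atom $\xi$ it sweeps $W_t(\xi)$, upward if $\kappa>0$ and downward if $\kappa<0$. So for $\kappa>0$ it is strictly increasing. For $\kappa<0$ it crosses the level $\theta$ downward $n$ times, and hence upward $n+1$ times. ∎

Let $\Theta_0$ be the countable set of numbers $\xi-\kappa\Pr(H)$, where $t\geq 0$, $\xi$ is an atom of $\nu_t^g$, and $H$ is an event determined by $y(0),\dots,y(t)$. It contains all endpoints of windows.

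**Corollary 4.1.** *Let $\theta\notin\Theta_0$.*

*(i) If $\theta\notin W$, the game is regular.*

*(ii) If $\kappa>0$ and $\theta\in W_t$, every equilibrium policy has $\Pr\{0<q_t<1\}>0$. In particular, none is deterministic.*

*(iii) If $\kappa<0$ and $\theta\in W_\infty$, the deterministic equilibria generate a continuum of flows.*

*Proof.* Part (i) follows from Lemma 4.1(i). In part (ii), $\theta+\kappa m_t$ is an atom. If $q_t\in\{0,1\}$ almost surely, then $m_t$ has the form $\Pr(H)$, which gives $\theta\in\Theta_0$. In part (iii), every date has a strict solution and infinitely many dates have at least two. These can be chosen independently. ∎

The next proposition, together with Corollary 4.1(i), proves Theorem 3.1(a).

**Proposition 4.1.** *Under Assumption 3.1 and (D1), $\mathrm{Leb}(W)\le C|\kappa|\log(1/|\kappa|)$ for $0<|\kappa|\le1/2$.*

*Proof.* Choose a geometrically decreasing sequence $\delta_t$ that exceeds the Prokhorov distance between $\nu_t^g$ and $\nu^g$. Apply (D1) at a radius proportional to $\delta_t$ and project the centers of the balls. This gives finite sets $K_t\subset\mathbb R$ and a constant $\varrho<1$, independent of $\kappa$, with
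$$\delta_t\,\#K_t\le C\varrho^t,\qquad \nu_t^g\{\xi:\mathrm{dist}(\xi,K_t)\ge2\delta_t\}\le C\varrho^t .$$

Fix $T$. The windows of dates $t<T$ have total length $|\kappa|T$. Over all dates $t\ge T$, the windows of atoms at distance at least $2\delta_t$ from $K_t$ have total length at most $C\varrho^T$.

Let $U$ be the union over $t\ge T$ of the open $5\delta_t$-neighborhoods of $K_t$, so that $\mathrm{Leb}(U)\le C\varrho^T$. For any remaining atom $\xi$ of date $t\ge T$, the interval $[\xi-3\delta_t,\xi+3\delta_t]$ lies in a component $(\xi_-,\xi_+)$ of $U$. By the choice of $\delta_t$,
$$F(\xi_+)-\delta_t\le F_t(\xi)\le F_t(\xi-)\le F(\xi_-)+\delta_t .$$
Thus every point of $W_t(\xi)$ has the form $(\xi-\kappa e)-\kappa m'$ with $|e|\le\delta_t$ and $m'\in[F(\xi_+),F(\xi_-)]$. It follows that
$$W_t(\xi)\subset(\xi_-,\xi_+)-\kappa\,[F(\xi_+),F(\xi_-)].$$
The interval on the right depends only on the component, and its length is $\xi_+-\xi_-+|\kappa|\nu^g((\xi_-,\xi_+])$. Summed over the components, these lengths are at most $\mathrm{Leb}(U)+|\kappa|$.

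Hence $\mathrm{Leb}(W)\le|\kappa|(T+1)+C\varrho^T$. Take $T$ to be the least integer with $\varrho^T\le|\kappa|$. ∎

We turn to the lower bounds. For $\kappa<0$ the windows of one date may overlap, and this must be controlled. Call an atom $\xi$ of $\nu_t^g$ *crowded* if, for some $\delta>0$,
$$\nu_t^g\{\xi':0<|\xi'-\xi|\le\delta\}>\frac{\delta}{2|\kappa|}.$$
If $\kappa<0$ and the atoms $\xi<\xi'$ are not crowded, then
$$\inf W_t(\xi')-\sup W_t(\xi)=\xi'-\xi-|\kappa|\,\nu_t^g([\xi,\xi'])\ge0,$$
because $[\xi,\xi']=(\xi,\xi']\cup[\xi,\xi')$. So their windows are disjoint.

Let $\eta_t$ be the total mass of the crowded atoms if $\kappa<0$, and let $\eta_t=0$ if $\kappa>0$. In either case, the windows of date $t$ are disjoint once atoms of total mass $\eta_t$ are discarded. Put $\eta=\eta(g,\kappa)=\liminf_t\eta_t$.

**Proposition 4.2.** *Suppose that Assumption 3.1 holds and $\nu^g$ has no atoms. Let $\Psi(\xi)=\xi-\kappa F(\xi)$. Then*
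$$\nu^g\{\xi:\Psi(\xi)\notin W_\infty\}\le\eta .$$

*Proof.* Define a probability measure by
$$\sigma_t(\cdot)=|\kappa|^{-1}\sum_\xi\mathrm{Leb}(\,\cdot\cap W_t(\xi)).$$
It is the law of $\xi-\kappa m$, where $\xi\sim\nu_t^g$ and $m$ is conditionally uniform between $F_t(\xi)$ and $F_t(\xi-)$. Since $F$ is continuous, $F_t\to F$ uniformly. Hence $\sigma_t$ converges weakly to the image $\sigma$ of $\nu^g$ under $\Psi$.

Let $D_T=\mathbb R\setminus\bigcup_{t\ge T}W_t$, and let $O\supset D_T$ be open. For $t\ge T$ the windows miss $D_T$, so
$$\sigma_t(O)\le|\kappa|^{-1}\mathrm{Leb}(O\setminus D_T)+\eta_t .$$
The portmanteau theorem gives $\sigma(D_T)\le|\kappa|^{-1}\mathrm{Leb}(O\setminus D_T)+\eta$. By outer regularity, $\sigma(D_T)\le\eta$. Finally, the sets $D_T$ increase to the complement of $W_\infty$. ∎

**Proposition 4.3.** *Under (D3), for each $M$ there is $C_M$ such that $\int_{\|g\|\le M}\eta(g,\kappa)\,dg\le C_M|\kappa|$ for all $\kappa<0$.*

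The proof is given in Appendix A. We can now prove parts (b) and (c) of the theorem. Define
$$f_g(\theta)=\liminf_{\delta\to0}\frac{\nu^g([\theta-\delta,\theta+\delta])}{2\delta},\qquad\Omega=\{(g,\theta):f_g(\theta)>0\}.$$

We first recall the projection argument. For $z\ne z'$,
$$\mathrm{Leb}\{g:\|g\|\le M,\ |g\cdot(z-z')|\le\delta\}\le \frac{C_M\,\delta}{\|z-z'\|}.$$
By Fatou's lemma and Fubini's theorem,
$$\int_{\|g\|\le M}f_g(g\cdot z)\,dg\le C_M\int\frac{\nu(dz')}{\|z-z'\|}.$$
Under (D2) the right side is finite for $\nu$-almost every $z$. So, for almost every $g$, the function $f_g$ is finite $\nu^g$-almost everywhere. A measure whose lower derivative is finite almost everywhere with respect to itself is absolutely continuous [12, Theorem 2.12]. For such $g$, therefore, $f_g$ is a density of $\nu^g$ and $\mathrm{Leb}(\Omega_g)>0$. Note also that $\Omega_g\subset[\min g,\max g]$.

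Fix such a $g$. We claim that
$$\mathrm{Leb}(\Omega_g\setminus W_\infty)\to0\quad\text{along any sequence with }\kappa\to0\text{ and }\eta(g,\kappa)\to0.\tag{4.4}$$
Since $F$ is bounded and differentiable almost everywhere, $\sup_{\xi'\ne\xi}|F(\xi')-F(\xi)|/|\xi'-\xi|$ is finite for almost every $\xi$. So there are a compact set $K\subset\Omega_g$, with $\mathrm{Leb}(\Omega_g\setminus K)$ as small as we wish, and a constant $L$ such that on $K$ we have $f_g\ge1/L$ and $F$ is $L$-Lipschitz.

Let $K'=K\cap\Psi^{-1}(W_\infty)$. Proposition 4.2 gives $\mathrm{Leb}(K')\ge\mathrm{Leb}(K)-L\eta$. On $K$,
$$|\Psi(\xi)-\Psi(\xi')|\ge(1-|\kappa|L)\,|\xi-\xi'|.$$
Moreover, $\Psi(K')$ lies both in $W_\infty$ and in the closed $|\kappa|$-neighborhood $K^{|\kappa|}$ of $K$. Hence, for $|\kappa|<1/L$,
$$\mathrm{Leb}(K\setminus W_\infty)\le\mathrm{Leb}(K^{|\kappa|})-(1-|\kappa|L)\big(\mathrm{Leb}(K)-L\eta\big).$$
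The right side tends to zero because $K$ is compact. This proves (4.4).

For $\kappa>0$ we have $\eta=0$. Part (b) then follows from (4.4), dominated convergence in $g$, and Corollary 4.1(ii).

For part (c), fix $M$ with $\|g\|\le M$ on $\Omega'$. By Proposition 4.3, every sequence $\kappa\uparrow0$ has a subsequence along which $\eta(g,\kappa)\to0$ for almost every $g$ with $\|g\|\le M$. Along this subsequence the assertion follows from (4.4), dominated convergence, and Corollary 4.1(iii). Since the sequence was arbitrary, Theorem 3.1 is proved. ∎

## 5. Approximation of Nash Equilibria

The conclusion of [13, Theorem 5.2] is that $G_N(\pi)\to0$ for an equilibrium policy $\pi\in\tilde\Pi$. We show that in entry games this conclusion requires a deterministic equilibrium, even if the common policy may depend on $N$ and need not be an equilibrium policy.

**Theorem 5.1.** *If $\pi$ is a deterministic equilibrium policy of an entry game, then $G_N(\pi)\le|\kappa|/((1-\beta)N)$. If an entry game has no deterministic equilibrium, then*
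$$\liminf_{N\to\infty}\ \inf_{\pi\in\tilde\Pi}G_N(\pi)>0.\tag{5.1}$$

*Proof.* Let the other agents use a policy $\pi$ with entry rules $q_t$. Put
$$m_t=E[q_t],\qquad \tau_t=\theta+\kappa m_t,\qquad \Delta_t=\kappa(1-m_t)/N.$$
The agents are independent and $u^2=u$. So the cost of Agent 1 is given by (4.1) with $\tau_t$ replaced by $\tau_t+\Delta_t$. A best response enters exactly when $\xi(t)>\tau_t+\Delta_t$ and reports correctly. It is deterministic, so it belongs to $\tilde\Pi$. Therefore
$$G_N(\pi)=\sum_{t\ge0}\beta^tL_t(q_t,\tau_t+\Delta_t)+\sum_{t\ge0}\beta^{t-1}\Pr\{v(t)\ne b(t)\},\tag{5.2}$$
where
$$L_t(q,\tau)=E\big[q(\tau-\xi(t))^++(1-q)(\xi(t)-\tau)^+\big].$$
The function $L_t$ is nonnegative and 1-Lipschitz in $\tau$. Also, $L_t(q_t,\tau_t)=0$ exactly when (4.2) holds. This proves the first assertion.

Now let $\pi\in\tilde\Pi$. Given $y(0),\dots,y(t+1)$, the variables $u(t)$ and $v(t+1)$ are independent, and $u(t)=1$ with probability $q_t$. Hence
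$$\Pr\{v(t+1)\ne b(t+1)\}\ge E[\min(q_t,1-q_t)].$$
So $G_N(\pi)\ge\beta^t(\omega_t-|\kappa|/N)$ for every $t$, where
$$\omega_t=\min_{q:\mathsf Y^{t+1}\to[0,1]}\Big\{L_t\big(q,\theta+\kappa E[q]\big)+E[\min(q,1-q)]\Big\}.$$
The minimum is attained, and it is zero only if a deterministic rule satisfies (4.2). If all $\omega_t$ vanished, these rules would form a deterministic equilibrium. Otherwise some $\omega_t$ is positive, which gives (5.1). ∎

**Corollary 5.1.** *Under Assumption 3.1 and (D2), (5.1) holds for all $(g,\theta)$ in any bounded Borel subset of $\Omega$, outside a set whose measure tends to zero as $\kappa\downarrow0$.*

**Remark 5.1.** The lower bound concerns a common policy in $\tilde\Pi$, as in [13]. It says nothing about asymmetric profiles. If agents may use their past actions, (5.2) shows that a randomized equilibrium has gap $O(1/N)$. The positive number in (5.1) is also small for weak coupling, since the deterministic optimal policy for $\kappa=0$ has gap at most $|\kappa|/(1-\beta)$. ∎

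## 6. An Example

In this section we solve an example whose limit law has dimension exactly one. Here the conclusions hold for almost every fee in an explicit interval, at each fixed $\kappa$.

Let $s(t)=(\chi(t),y(t))\in\{0,1\}^2$, with only the second coordinate observed. Initially $y(0)=0$ and $\chi(0)$ is a fair bit. For $t\ge1$, $y(t)$ is a fresh fair bit. An independent hidden fair coin decides whether $\chi(t)=y(t)$ or $\chi(t)=\chi(t-1)$. Let $g(s)=\chi$.

**Proposition 6.1.** *Let $\kappa>-1/2$, $\kappa\ne0$, and $w=|\kappa|/(1+\kappa)$.*

*(a) If $\kappa>0$, then for almost every $\theta\in(-\kappa,1)$ the equilibrium randomizes on a set of dates of density $w$. In particular, (5.1) holds.*

*(b) If $\kappa<0$, then for almost every $\theta\in(-\kappa,1)$ the number of equilibrium vectors $(m_0,\dots,m_{T-1})$ is $3^{wT+o(T)}$.*

*(c) If $0<\kappa<1/2$ and $\theta=(1-2\kappa)/3$, the game is regular. For large $N$, the Nash gap of its equilibrium policy lies between two positive multiples of $N^{-2-\log_2(1/\beta)}$.*

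*Proof.* We have $\xi(0)=1/2$ and $\xi(t)=(\xi(t-1)+y(t))/2$. So $\xi(t)$ is uniform on the points $(j+\frac12)2^{-t}$, $0\le j<2^t$. The window of such a point $\xi$ has center $(1+\kappa)\xi-\kappa$ and length $|\kappa|2^{-t}$. The windows of one date are disjoint because $w<1$.

Put $\varphi=(\theta+\kappa)/(1+\kappa)\in(0,1)$. Then
$$\theta\in W_t\iff\big|\mathrm{frac}(2^t\varphi)-\tfrac12\big|<w/2 .$$
By Borel's normal number theorem, for almost every $\varphi$ this holds on a set of dates of density $w$. Parts (a) and (b) now follow from Lemma 4.1, Corollary 4.1, and Theorem 5.1.

In part (c), $\varphi=1/3$, so $\mathrm{frac}(2^t\varphi)\in\{1/3,2/3\}$. Thus $\theta$ lies at distance $d_t=(1-2\kappa)2^{-t}/6$ from $W_t$, and the game is regular by Lemma 4.1(i). The function $\xi-\kappa m$ has slope one on the horizontal pieces of the staircase. Hence $d_t$ is also the distance from $\tau_t$ to the nearest atom. By (4.3), $\tau_t\to1/3$ and $m_t\to2/3$.

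By (5.2),
$$G_N(\pi)=\sum_{t\ge0}\beta^t\sum_{\xi\in(\tau_t,\tau_t+\Delta_t)}2^{-t}(\tau_t+\Delta_t-\xi),$$
where the inner sum is over the atoms of date $t$.

The inner sum vanishes unless $\Delta_t>d_t$, which forces $2^{-t}\le C/N$. In that case it is at most $\Delta_t(\Delta_t+2^{-t})\le C/N^2$. Summing over $t\ge\log_2N-C$ gives the upper bound.

For the lower bound, take the first $t$ with $2^{-t}\le\kappa/(16N)$. For large $N$ we have $\Delta_t\ge\kappa/(4N)$. The atoms in $(\tau_t,\tau_t+\Delta_t/2)$ then have mass at least $\Delta_t/2-2^{-t}\ge\Delta_t/4$. This date alone contributes at least $\beta^t\Delta_t^2/8$. ∎

For comparison, suppose that $\chi(t)$ is observed and that $\theta$ and $\theta+\kappa$ lie in $(0,1)$. Then the game is regular, and the rule $u(t)=\chi(t)$ is an exact Nash equilibrium for every $N$.

## 7. Conclusion

We have shown that weak coupling and generic costs cannot replace the determinism and monotonicity hypotheses of [13], even with finite spaces and uncoupled dynamics. For entry games with an exponentially convergent filter law, the transition occurs at dimension one, in the sense of conditions (D1)–(D3).

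These conditions do not cover every signal. In particular, dimension exactly one is treated only through the example of Section 6. We do not know whether (D3) can be removed from Theorem 3.1(c), or whether Theorem 3.2 has a counterpart for Lebesgue measure.

## Appendix

### A. Proof of Proposition 4.3

Fix $t$ and an atom $z$ of $\nu_t$. We show that the set of $g$ with $\|g\|\le M$ for which $g\cdot z$ is crowded has measure at most $C_M|\kappa|$, uniformly in $t$ and $z$. Averaging over $z\sim\nu_t$ and applying Fatou's lemma in $t$ then proves the proposition.

Divide the atoms $z'\ne z$ into classes indexed by $(s,\ell)\in\mathsf S\times\{0,1,\dots\}$, so that in class $(s,\ell)$
$$2^{-\ell-1}<|z'(s)-z(s)|=\|z'-z\|\le2^{-\ell}.$$
By (D3), this class has mass at most $C2^{-\alpha\ell}$. Let $k_\ell=k_02^{-(\alpha-1)\ell/2}$, with $k_0$ chosen so that $\sum_{s,\ell}k_\ell=1$. If $g\cdot z$ is crowded, then for some class and some $\delta>0$,
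$$\nu_t\{z'\text{ in class }(s,\ell):|g\cdot(z'-z)|\le\delta\}>\frac{k_\ell\,\delta}{2|\kappa|}.\tag{A.1}$$

Fix the class and all coordinates of $g$ other than $g(s)$. Then
$$g\cdot(z'-z)=(z'(s)-z(s))\,\big(g(s)-h(z')\big),$$
where $h(z')$ does not depend on $g(s)$. Let $\zeta$ be the image under $h$ of the restriction of $\nu_t$ to the class.

If (A.1) holds, the interval of radius $2^{\ell+1}\delta$ about $g(s)$ has $\zeta$-mass greater than $k_\ell\delta/(2|\kappa|)$. So the Hardy–Littlewood maximal function of $\zeta$ at $g(s)$ exceeds $k_\ell/(2^{\ell+3}|\kappa|)$. By the weak-type maximal inequality, such values of $g(s)$ have measure at most
$$C\,2^{-\alpha\ell}\,\frac{2^{\ell+3}|\kappa|}{k_\ell}\le C|\kappa|\,2^{-(\alpha-1)\ell/2}.$$
Integrate over the other coordinates and sum over the classes. The sum converges because $\alpha>1$. ∎

### B. Proof of Proposition 3.1

Assumption 3.1 follows from Remark 3.2. Let $\Phi_y$ be the filter update, so that $\Phi_y(z)(s)$ is proportional to $(zP)(s)R(y|s)$.

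Let $\bar z$ be the uniform distribution, and let $n_y$ be the $y$th unit vector minus $\bar z$. Write $z=\bar z+\epsilon w$. For the stated $P$ and $R$, the vector $\Phi_y(z)$ is proportional to the coordinatewise product of $\bar z+\epsilon\lambda w$ and $\mathbf 1+3\epsilon n_y$. In the coordinate $w$, the update is therefore
$$w\mapsto\lambda w+n_y+O(\epsilon),$$
where the error is bounded in $C^1$ on bounded sets.

Since $\lambda<1/2$, the three maps $w\mapsto\lambda w+n_y$ send the triangle with vertices $n_y/(1-\lambda)$ onto disjoint subtriangles. They send a slight dilation $D$ of this triangle onto disjoint subsets of the interior of $D$.

Fix $\lambda_-<\lambda<\lambda_+$ and $\bar r>1/3$. If $\epsilon$ is small, every signal sufficiently close to the stated one has the following properties.

1. The maps $\Phi_y$ send $D$ onto disjoint compact subsets of $D$.
2. On $D$, they multiply distances by factors in $[\lambda_-,\lambda_+]$.
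3. All entries of $R$ are positive and at most $\bar r$.
4. $z(0)=\Phi_{y(0)}(\rho P^{-1})$ and $\rho P^{-1}\in D$.

Call the $3^k$ sets $\Phi_{y_1}\circ\dots\circ\Phi_{y_k}(D)$ the *pieces of level $k$*. They have diameter at most $C\lambda_+^k$ and mutual distance at least $d\lambda_-^k$, for some $d>0$. For $k\le t+1$ they carry $\nu_t$. Each of them specifies the last $k$ observations, so it has $\nu_t$-mass at most $\bar r^k$. Since the pieces are disjoint and compact, they also carry $\nu$, with the same bound on their masses. Each piece of level $t+1$ contains exactly one atom of $\nu_t$.

If $\lambda<1/3$, take $\lambda_+<1/3$. The support of $\nu$ then has upper box dimension at most $\log3/\log(1/\lambda_+)<1$, which gives (D1).

If $\lambda>1/3$, take $\bar r<\lambda_-$ and put $\alpha=\log\bar r/\log\lambda_->1$. Given $\delta<d$, let $k$ be the largest integer with $\delta<d\lambda_-^k$. A ball of radius $\delta$ centered in a piece of level $k$ meets no other such piece, and $\bar r^k\le C\delta^\alpha$. This gives (D2), and it gives (D3) when $k\le t+1$. When $k>t+1$, a ball of radius $\delta$ about an atom of $\nu_t$ contains no other atom. For $\delta\ge d$, (D3) holds after enlarging $C$. ∎

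### C. Proof of Theorem 3.2

Identify a belief with the probability $z$ of state 1. Put
$$T_a(z)=(1-z)p(1|0,a)+zp(1|1,a),\qquad\ell_y=\log\frac{r(y|1)}{r(y|0)}.$$
In log-odds coordinates, the filter update after action 1 and observation $y$ is $w\mapsto\psi(w)+\ell_y$, where $\psi$ represents $T_1$.

Let $\epsilon=(1-\beta)/100$. Let $\mathcal U$ consist of the data with $r>0$ that satisfy the following open conditions.

1. $|c_0(x,a)-1-a(\frac12-x)|<\epsilon$ for all $x,a$.
2. $\frac12<T_0(0)<T_0(1)<T_1(0)<T_1(1)<\frac12+\epsilon$ and $\frac12<\mu_0(\{1\})<\frac12+\epsilon$.
3. The open intervals $(\psi(2)+\ell_y,\psi(3)+\ell_y)$, $y\in\mathsf Y$, cover $[-3,3]$.

To meet the third condition, let $(\ell_y)$ be a fine symmetric grid in $[-4,4]$. Take $r(y|1)$ proportional to $e^{\ell_y/2}$ and $r(y|0)$ proportional to $e^{-\ell_y/2}$. Thus $\mathcal U$ is nonempty.

Deterministic policies form a compact space under pointwise convergence. Flows and costs are jointly continuous in the policy and the data. Hence the data admitting a deterministic equilibrium form a relatively closed set. We show in three steps that this set has empty interior.

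*Step 1: thresholds.* Fix a flow. Let $Q_t(z,a)$ be the action values and put $D_t(z)=Q_t(z,1)-Q_t(z,0)$. The costs lie in $[0,2]$. As a function of the predicted belief, the continuation value is an infimum of affine functions with values in $[0,2/(1-\beta)]$. It is therefore $2/(1-\beta)$-Lipschitz.

By conditions 1 and 2, the function $D_t(z)-(\frac12-z)$ has supremum norm and Lipschitz constant at most $1/10$. So $D_t$ is strictly decreasing and has a single zero $\tau_t\in[0.4,0.6]$. An optimal policy almost surely takes action 1 above $\tau_t$ and action 0 below it.

Now add $\theta a$ to the cost, where $\theta>0$ and the data remain in $\mathcal U$, and keep the flow fixed. Let $\Delta Q_t$ and $\Delta V_t$ be the resulting increments of the action values and of the value function. We claim that $\Delta V_t$ is nondecreasing in $z$ and that
$$\Delta Q_t(z,1)\ge\Delta Q_t(z,0)+\theta.\tag{C.1}$$
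The bounds above also hold for finite horizons, so we may use backward induction and then let the horizon tend to infinity.

Suppose that $\Delta V_{t+1}$ is nondecreasing. The next belief is stochastically increasing in the predicted belief, because $\ell_y$ is stochastically larger in state 1 than in state 0. Since $T_0<T_1$ and both maps are increasing, both functions $\Delta Q_t(\cdot,a)$ are nondecreasing and (C.1) holds. Consequently
$$\Delta V_t=\min\big\{\Delta Q_t(\cdot,0)+(-D_t)^+,\ \Delta Q_t(\cdot,1)\big\}$$
is nondecreasing, which proves the claim. Since $D_t$ is 2-Lipschitz, (C.1) shows that the new threshold satisfies $\tau_t'\ge\tau_t+\theta/2$.

*Step 2: reachable beliefs.* Fix an optimal policy. Let $Z_t$ be the set of log-odds of the beliefs that have positive probability at date $t$. We claim that every $w\in[-3,3]$ is within $2^{-t}$ of $Z_t$.

By condition 3, $w=\psi(w')+\ell_y$ for some $w'\in(2,3)$ and some $y$. For $t=0$ the claim holds because $\psi(w')$ is within 1 of the log-odds of $\mu_0$. Suppose that it holds at date $t$, and choose $w''\in Z_t$ within $2^{-t}$ of $w'$. Then $w''>1$, so the policy takes action 1 there and $\psi(w'')+\ell_y\in Z_{t+1}$. Condition 2 gives $0<\psi'\le1/2$, which completes the induction.

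*Step 3: a contradiction.* Suppose that the set of data admitting a deterministic equilibrium has an interior point. Then the cost $c_0+\theta a$ admits a deterministic equilibrium $(\pi^\theta,\boldsymbol\mu^\theta)$ for every $\theta$ in an interval about 0. Adding the optimality inequalities for two values $\theta$ and $\theta'$ gives
$$\kappa\sum_t\beta^t\sum_x\big(\mu_t^\theta(\{x\})-\mu_t^{\theta'}(\{x\})\big)^2\le\frac{|\theta-\theta'|}{1-\beta}.$$
So $\mu_t^\theta$ is continuous in $\theta$. Deterministic policies produce only finitely many laws of $x(t)$. Hence $\boldsymbol\mu^\theta$ does not depend on $\theta$.

Fix a small $\theta>0$. Let $\tau_t$ and $\tau'_t\geq\tau_t+\theta/2$ be the thresholds of $\pi^0$ and $\pi^\theta$ for this common flow. Suppose that the two policies agree almost surely before date $t$. At date $t$, the policy $\pi^0$ takes action 1 whenever $\pi^\theta$ does. Since $T_1>T_0$ and both policies produce the same law of $x(t+1)$, they agree almost surely at date $t$ as well.

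By induction they agree at every date. So no belief of positive probability at date $t$ lies in $(\tau_t,\tau_t')$. This is a subinterval of $[0.4,0.6]$ of length at least $\theta/2$, which contradicts Step 2 for large $t$. ∎
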